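# On the exact time scaling condition for inertial dynamical systems with Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an inertial gradient system with damping $\alpha/t$, time scaling $\beta(t)$ and Tikhonov regularization, for smooth convex functions on a Hilbert space. Among all nonnegative continuous scalings of polynomial growth on average, we determine exactly those for which some value of $\alpha$ makes the system converge. They are the sums $\beta=b+\dot\zeta$ for which the variation of $\ln b$ and the integral of $|\zeta|$ stay bounded on dyadic intervals. For these scalings, the fast rate of the values and strong convergence to the minimum norm solution hold together. For every other scaling and every $\alpha>1$, some smooth convex function on an infinite-dimensional space has an unbounded trajectory. The obstruction is a nonlinear parametric resonance, and an example shows that quadratic functions need not detect it.

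**Keywords** Convex optimization · Inertial gradient system · Time scaling · Tikhonov regularization · Parametric resonance

## 1 Introduction

Accelerated gradient methods are often studied through differential equations. Su, Boyd and Candès [17] associated Nesterov's method with

$$\ddot x+\frac{\alpha}{t}\dot x+\nabla\Phi(x)=0, \tag{1.1}$$

and obtained the rate $O(1/t^2)$ for convex $\Phi$ and $\alpha\ge3$. For $\alpha>3$, the trajectories converge weakly and the rate is $o(1/t^2)$ [2,14]. Attouch, Chbani and Riahi added to (1.1) a Tikhonov term, to select the minimizer of minimum norm [3], and a time scaling, to obtain faster rates [4].

Xu and Wen [19] combined the two devices in the system

$$\begin{cases}\ddot x(t)+\dfrac{\alpha}{t}\dot x(t)+\beta(t)\big(\nabla\Phi(x(t))+\varepsilon(t)x(t)\big)=0,\\ x(t_0)=u_0,\quad \dot x(t_0)=v_0.\end{cases} \tag{1.2}$$

They showed that (1.2) is well posed for every continuous $\beta\ge0$. Their convergence theorems need much more. The rate $o(1/(t^2\beta(t)))$ is proved when $\int^{+\infty}t\beta\varepsilon\,dt<+\infty$ and

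$$t\dot\beta(t)\le(\alpha-3-\delta)\beta(t)\quad\text{for some }\delta>0. \tag{1.3}$$

Selection of the minimum norm solution is proved, in the ergodic and lower limit senses, for nonincreasing $\beta$ and slowly vanishing $\varepsilon$.

Later work has combined fast rates with strong convergence for related systems and algorithms [5,11,16,20]. It has also been shown that the trajectories of (1.1) need not converge when $\alpha<3$ [21]. To our knowledge, no necessary and sufficient condition on a general time scaling is known. It is therefore unclear whether (1.3) reflects the dynamics or only the choice of an energy function.

We answer this question. Put $M(t)=\int_{t_0}^t s\beta(s)\,ds$. Our standing assumptions are

$$H_1\ \begin{cases}t_0>0,\ \ \beta:[t_0,+\infty)\to[0,+\infty)\text{ is continuous};\\ 1+\Lambda^{-1}\le M(2t)/M(t)\le\Lambda\ \text{ for some }\Lambda>1\text{ and all large }t,\end{cases}$$

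$$H_2\ \begin{cases}\varepsilon:[t_0,+\infty)\to[0,+\infty)\text{ is nonincreasing and of class }C^1;\\ M(t)\varepsilon(t)\to0.\end{cases}$$

The growth requirement in $H_1$ concerns only integrals over dyadic intervals. Inside them, $\beta$ may oscillate, vanish or have spikes. Assumption $H_2$ covers every nonincreasing $C^1$ function $\varepsilon\ge0$ with $\int^{+\infty}t\beta\varepsilon\,dt<+\infty$. It also covers $\varepsilon=1/(M\ln M)$ for large $t$, for which this integral diverges.

The decisive quantity is

$$V(T)=\inf\left\{\int_T^{8T}\Big(\frac{|\dot b|}{b}+|\zeta|\Big)dt\ :\ b,\zeta\in C^1[T,8T],\ b>0,\ \beta=b+\dot\zeta\right\}. \tag{1.4}$$

The first term measures slow oscillations of $\beta$. The second measures the cost of transporting $\beta\,dt$ to $b\,dt$.

The contributions of this paper are the following.

- If $\limsup_{T\to\infty}V(T)<+\infty$ and $\alpha$ is large, then $\Phi(x(t))-\min\Phi=o(1/M(t))$. The trajectory converges weakly, and it converges strongly to the minimum norm solution if $\int^{+\infty}t\beta\varepsilon\,dt=+\infty$ (Theorem 4.1).
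- If $\limsup_{T\to\infty}V(T)=+\infty$, each of these conclusions fails in infinite dimension, for every $\alpha>1$ (Theorem 4.2). This gives the characterization in Theorem 4.3, which is the main result.
- The failure is quantitative. If $\beta$ is comparable to $M/t^2$, a convex function can multiply the energy by $e^{cV(T)}$ in a time of order $T$ (Theorem 3.1).

For example, $\beta(t)=1+\sin t^2$ is admissible, although it violates (1.3) for every $\alpha$. In contrast, $\beta(t)=1+\frac12t^{-0.99}\sin t$ tends to $1$, but allows $\limsup\Phi(x(t))=+\infty$ for every $\alpha>1$.

Several earlier ideas enter the proofs. Designing a potential to draw energy from a prescribed time dependence goes back to Littlewood [12]; see [8] for slowly varying Hamiltonians. Convex interpolation [6,18] was used to construct cycles of the heavy ball method in [9]. Chains of orthogonal directions are standard in lower bounds for gradient methods; see, for example, [13]. The modified velocity in Sect. 4.1 is borrowed from the theory of Hessian-driven damping [1].

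Section 2 collects the tools. Section 3 constructs the amplifying potentials. Section 4 proves the characterization, and Sect. 5 applies it to examples.

## 2 Notation and preliminaries

Let $\mathcal H$ be a real Hilbert space and fix $L>0$. We denote by $\mathcal F_L$ the class of convex functions with $L$-Lipschitz gradient and at least one minimizer. For $\Phi\in\mathcal F_L$, system (1.2) has a unique global $C^2$ solution [19, Theorem 3.1].

Let $x^*$ be the minimizer of minimum norm, and let $x_\eta$ minimize $\Phi+\frac\eta2\|\cdot\|^2$. We recall that $\|x_\eta\|\le\|x^*\|$ and $x_\eta\to x^*$ as $\eta\downarrow0$. We set $x_0=x^*$.

The letters $c,C$ denote positive constants which may change from line to line and never depend on $T$. We write $A\asymp B$ for $cB\le A\le CB$, and $s_+=\max\{s,0\}$. For an interval $J$, the concentric interval of triple length is $3J$.

The first lemma is due to [18] for finite families; see [6] for arbitrary ones.

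**Lemma 2.1** *Let $E$ be a Euclidean space and let $(y(\tau),g(\tau),f(\tau))_\tau$ be any family in $E\times E\times\mathbb R$. Put*

$$D(\tau,\sigma)=f(\sigma)-f(\tau)-\langle g(\tau),y(\sigma)-y(\tau)\rangle .$$

*There is a convex $\phi:E\to\mathbb R$ with $K$-Lipschitz gradient such that $\phi(y(\tau))=f(\tau)$ and $\nabla\phi(y(\tau))=g(\tau)$ for all $\tau$ if and only if*

$$D(\tau,\sigma)\ge\frac1{2K}\|g(\tau)-g(\sigma)\|^2\quad\text{for all }\tau,\sigma.$$

Next, consider on a compact interval $I$ the scalar equation

$$(Pz')'+\lambda Pa\,z=0, \tag{2.1}$$

where $\lambda>0$, $a\ge0$ is continuous, and $P>0$ is nondecreasing and $C^1$. A *cell* is a closed interval between consecutive zeros of a nonzero solution. By Sturm's separation theorem, if $[p,q]$ is a cell, then every solution has a zero in $[p,q)$. We write $q=F(p)$. The map $F$ is increasing, and is defined to the left of every point at which it is defined.

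**Lemma 2.2** *There are $c_1,C_1>0$, depending only on $\lambda$ and $\max P/\min P$, with the following properties.*

- (i) *Every cell $J$ satisfies $|J|\int_Ja\ge c_1$.*
- (ii) *If $3J\subset I$ and $|J|\int_Ja\ge C_1$, then $3J$ contains a cell.*
- (iii) *If a nonzero solution $z$ vanishes at $p$ and $q=F^n(p)$, then $(F^n)'(p)\ge|Pz'(p)|^2/|Pz'(q)|^2$.*

**Proof** Item (i) is Lyapunov's inequality [10, Chapter XI].

For (ii), take the trapezoidal function $\eta$ equal to $1$ on $J$ and to $0$ outside $3J$. If $C_1$ is large, then $\int P(\eta'^2-\lambda a\eta^2)<0$. By Jacobi's criterion [10, Chapter XI], some nonzero solution has two zeros in $3J$.

Item (iii) follows from a classical formula [7]. Normalize $Pz'(p)=1$ and differentiate $z$ with respect to $p$. This gives a solution $\tilde z$ with $\tilde z(p)=-z'(p)$ and $\tilde z(q)=-z'(q)(F^n)'(p)$. Constancy of the Wronskian yields $P(p)z'(p)^2=P(q)z'(q)^2(F^n)'(p)$. Now use $P(q)\ge P(p)$. ∎

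## 3 Existence of amplifying potentials

Fix $\alpha>1$ and put $\lambda=L/24$. For large $T$, set

$$N=\sqrt{M(T)},\qquad \tau=\frac{Nt}{T},\qquad a(\tau)=\frac{T^2}{N^2}\beta(t),\qquad P(\tau)=\Big(\frac\tau N\Big)^\alpha .$$

Where $\varepsilon=0$, system (1.2) with potential $\phi$ becomes

$$(Py')'+Pa\,\nabla\phi(y)=0. \tag{3.1}$$

On $[N/8,66N]$ we have $P\asymp1$ and $|P'|\le C/N$. By $H_1$, $N\to+\infty$ and

$$\int_{N/8}^{66N}a\le CN,\qquad \int_{32N}^{64N}a\ge cN. \tag{3.2}$$

We work in $I=[N/4,65N]$. The basic object is a potential which receives a freely moving particle and releases it in a new direction.

**Definition 3.1** A *relay* on $[p,q]\subset I$, with *stiffness* $K$ and *gain* $\rho>0$, consists of a Euclidean space $E$, orthogonal unit vectors $e^-,e^+\in E$, a convex function $\phi\ge0$ on $E$ with $K$-Lipschitz gradient, and a solution $y$ of (3.1) on $[p,q]$, such that

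- (a) $Py'(p)=e^-$ and $Py'(q)=\sqrt\rho\,e^+$;
- (b) $\phi$ vanishes on the rays $y(p)-\mathbb R_+e^-$ and $y(q)+\mathbb R_+e^+$;
- (c) $\langle y',e^-\rangle\ge0$ and $\langle y',e^+\rangle\ge0$ on $[p,q]$.

Since $\nabla\phi=0$ on both rays, a relay can be prolonged to any larger subinterval of $I$ by keeping $Py'$ constant.

**Lemma 3.1** *Relays of stiffness $K$ and gains $\rho_1,\dots,\rho_n$, on intervals with disjoint interiors, can be joined into a relay of stiffness $2K$ and gain $\rho_1\cdots\rho_n$.*

**Proof** Denote the relays, in chronological order, by $(E_j,e_j^\pm,\phi_j,y_j)$. Prolong them so that their intervals are adjacent. Embed the $E_j$ in one space so that $e_j^-=e_{j-1}$ and $e_j^+=e_j$, where $e_0,\dots,e_n$ are orthonormal. The remaining parts of the $E_j$ are taken orthogonal to these vectors and to each other. Let $\Pi_j$ be the projection onto $E_j$.

Put $w_0=1$ and $w_j=\sqrt{\rho_1\cdots\rho_j}$. By (a), there is a $C^1$ curve $y$ with $y'=w_{j-1}y_j'$ on the $j$th interval. Define

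$$\phi(\xi)=\sum_jw_{j-1}^2\,\phi_j\big(\Pi_j\xi/w_{j-1}+d_j\big),$$

where $d_j$ is chosen so that, for $\xi=y(\tau)$ on the $j$th interval, the argument of $\phi_j$ is $y_j(\tau)$.

By (c), $\Pi_jy'$ is a nonnegative multiple of $e_{j-1}$ before that interval, and of $e_j$ after it. At those times the argument of $\phi_j$ therefore lies on one of its two rays. Hence $y$ solves (3.1), and (a)–(c) hold with $e^-=e_0$ and $e^+=e_n$.

The spaces $E_j$ with even index are mutually orthogonal, and so are those with odd index. Thus $\nabla\phi$ is $2K$-Lipschitz. ∎

**Lemma 3.2** *Let $p<q$ be zeros in $I$ of a nonzero solution $z$ of (2.1), and let $J_1,\dots,J_n$ be its cells between them. There is a relay on $[p,q]$ of stiffness $2\lambda$ and gain $|Pz'(q)|/|Pz'(p)|$. Its potential is $\frac\lambda2\sum_j(\ell_j)_+^2$, where the $\ell_j$ are affine and*

$$\ell_j(y(\tau))_+=\theta_j|z(\tau)|\,\mathbf 1_{J_j}(\tau) \tag{3.3}$$

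*for some $\theta_j>0$. If $|Pz'|\asymp1$ at the zeros of $z$ in $[p,q]$, then $\theta_j\asymp1$.*

**Proof** Suppose first that $n=1$. Put $\rho=|Pz'(q)|/|Pz'(p)|$ and normalize $Pz'(p)=(1+\rho)^{-1/2}$. In the plane with orthonormal basis $e^-,e^+$, set

$$\nu=\frac{e^--\sqrt\rho\,e^+}{\sqrt{1+\rho}},\qquad \phi(\xi)=\frac\lambda2\langle\nu,\xi\rangle_+^2 .$$

Define $y$ by $y(p)=0$ and $Py'=e^-+\big(Pz'-Pz'(p)\big)\nu$. Then $\langle\nu,y\rangle=z$, which gives (3.1) and (b). Since $Pz'$ is nonincreasing, $Py'$ runs along the segment from $e^-$ to $\sqrt\rho\,e^+$. This gives (a) and (c).

For general $n$, apply Lemma 3.1. The gains telescope, and

$$\theta_j=\frac{w_{j-1}}{\sqrt{1+\rho_j}\,|Pz'(\min J_j)|},$$

which proves the last assertion. ∎

We call this relay a *cradle*, since it passes the momentum from one coordinate to the next as Newton's cradle does. If cradles have bounded gain, then $a$ must be evenly distributed at unit scale.

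**Lemma 3.3** *Let $K\ge1$. There are $h,C_0\ge1$ such that, if $T$ is large and all cradles in $I$ have gain at most $K$, then*

$$C_0^{-1}\le\int_Ja\le C_0\quad\text{for every interval }J\subset[N/2,16N]\text{ of length }h. \tag{3.4}$$

**Proof** By Lemma 2.2(iii), $(F^n)'\ge K^{-2}$. Consider two cells $[p,F(p)]$ and $[p',F(p')]$ with $p\le p'$. We can write $p'=F^n(r)$ with $n\ge0$ and $r\in[p,F(p))$. The second cell is then the union of the adjacent intervals $F^n([r,F(p)])$ and $F^{n+1}([p,r])$. Consequently,

$$F(p')-p'\ge K^{-2}\big(F(p)-p\big). \tag{3.5}$$

By (3.2), some interval of length $h_0$ in $[32N,64N]$ has $\int a\ge ch_0$. For a large constant $h_0$, Lemma 2.2(ii) gives a cell of length at most $3h_0$ starting after $31N$. By (3.5), every point of $[N/4,31N]$ starts a cell of length at most $h=3K^2h_0$. Lemma 2.2(i) now gives the lower bound in (3.4).

It also follows that $[N/4,N/3]$ contains consecutive cells whose lengths $l_j$ have sum at least $N/24$. By Lemma 2.2(i) and (3.2), $\sum1/l_j\le CN$. Hence $\max l_j\ge c$. By (3.5), all cells starting after $N/3$ have length at least some constant $l\in(0,1]$.

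Lemma 2.2(ii) then shows that $\int_Ja\le4C_1/l$ for every interval $J\subset[N/2,16N]$ of length $l/4$. This gives the upper bound. ∎

We come to the central construction. Two cradles satisfy the inequalities of Lemma 2.1 with a margin. The margin lets us add many small independent motions, each of which extracts energy from the local variation of $a$.

**Theorem 3.1** *Suppose that (3.4) holds. There are $c,C>0$ such that, if $T$ is large and $V(T)\ge C$, there is a relay on $I$ of stiffness $L/3$ and gain at least $e^{cV(T)}$.*

**Proof** The constants below may depend on $h$ and $C_0$.

*Step 1: a test function.* Let $k\ge0$ be smooth and even, with integral $1$, positive on $[-h,h]$ and supported in $[-2h,2h]$. Let $A$ be a primitive of $a$, and put

$$\hat b=a*k,\qquad \hat\zeta=A-A*k.$$

By (3.4), $\hat b\asymp1$ on $[N,8N]$. The pair $b=(N/T)^2\hat b$, $\zeta=(N/T)\hat\zeta$ is allowed in (1.4). Therefore

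$$V(T)\le C\int_N^{8N}\big(|\hat b'|+|\hat\zeta|\big)d\tau .$$

Let $s_1,s_2$ be the signs of $\hat b',\hat\zeta$ on $[N,8N]$, extended by zero. The function $k_1=\frac12|\cdot|-\frac12|\cdot|*k$ is even, Lipschitz and supported in $[-2h,2h]$, and $k_1''=\delta_0-k$. Thus $u=-k*s_1-k_1*s_2$ satisfies $\|u\|_{W^{2,\infty}}\le C$ and

$$\int_N^{8N}\big(|\hat b'|+|\hat\zeta|\big)=-\int Au''=\int au'.$$

After dividing $u$ by a constant, we have $|u|\le1$ and $\int au'\ge cV(T)$.

Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\chi(\cdot-n)^2=1$. For the $O(N)$ integers $n$ such that $(n-1,n+1)$ meets $[N-2h,8N+2h]$, put

$$G_n=\sqrt{2+u}\;\chi(\cdot-n),\qquad \omega_n=\int G_nG_n'\,a .$$

The derivative of $\sum G_n^2-u$ is bounded and supported in two intervals of bounded length. Hence

$$\|G_n\|_{W^{2,\infty}}\le C,\qquad \sum_n\omega_n\ge cV(T)-C. \tag{3.6}$$

*Step 2: small motions which gain energy.* For each $n$, we define a force $g_n=(\gamma_1,\gamma_2)$ supported in $I_n=[n-1,n+1+6h]$. The planar curve $y_n=(\eta_1,\eta_2)$ is the solution of

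$$(Py_n')'+Pa\,g_n=0$$

which vanishes before $I_n$. Fix a smooth nonnegative bump supported in an interval of length $3h$ and equal to $1$ on its middle third. Let $\chi_1,\chi_2$ be its translates to $[n+1,n+1+3h]$ and $[n+1+3h,n+1+6h]$. By (3.4), $\int\chi_ia\asymp1$.

Put $m(\tau)=\int_{n-1}^\tau G_n'a$ and

$$P\gamma_1=-G_n'+\frac{m(n+1)}{\int\chi_1a}\,\chi_1 .$$

On $[n-1,n+1]$ we have $P\eta_1'=m$. Integration by parts gives

$$\int_{n-1}^{n+1}\gamma_1\eta_1'=-\int P^{-2}G_n'm=P(n)^{-2}\omega_n+O(1/N).$$

On the support of $\chi_1$, the momentum $P\eta_1'$ returns monotonically to zero, and $\gamma_1\eta_1'\ge0$. Thus $\Omega_n=\int\gamma_1\eta_1'$ satisfies

$$P(n)^{-2}\omega_n-C/N\le\Omega_n\le C.$$

If $\Omega_n\le0$, replace $g_n$ and $y_n$ by zero. Otherwise take $P\gamma_2=-\theta\chi_2$, with $\theta>0$ chosen so that $\int\gamma_2\eta_2'=-\Omega_n$. By (3.4),

$$-\int\gamma_2\eta_2'=\theta^2\int P^{-2}\chi_2(\tau)\Big(\int^\tau\chi_2a\Big)d\tau\asymp\theta^2 .$$

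After $I_n$, therefore, $Py_n'=(0,\pi_n)$ with $\pi_n^2\asymp(\Omega_n)_+$. By (3.6),

$$0\le\pi_n\le C,\qquad \sum_n\pi_n^2\ge cV(T)-C. \tag{3.7}$$

Set $f_n(\tau)=\int^\tau\langle g_n,y_n'\rangle$. This function is bounded and vanishes outside $I_n$. For any family $(y,g,f)$, write

$$Q(\tau,\sigma)=D(\tau,\sigma)-\frac1{8\lambda}\|g(\tau)-g(\sigma)\|^2 .$$

For the family $(y_n,g_n,f_n)$, we claim that

$$Q_n(\tau,\sigma)\ge-C\min\{1,|\tau-\sigma|^2\}\big(\mathbf 1_{I_n}(\tau)+\mathbf 1_{I_n}(\sigma)\big). \tag{3.8}$$

Indeed, $Q_n=0$ if neither time lies in $I_n$. Since $g_n$ is $C$-Lipschitz and $\|y_n'\|\le C$, the identity

$$D_n(\tau,\sigma)=\int_\tau^\sigma\langle g_n(s)-g_n(\tau),y_n'(s)\rangle\,ds$$

gives $|Q_n|\le C|\tau-\sigma|^2$. Finally, the only term of $Q_n$ which is not uniformly bounded is $-\gamma_2(\tau)\eta_2(\sigma)$, and this term is nonnegative.

*Step 3: the margin.* Let $\mathcal B$ be a block of consecutive indices, and put $J=\bigcup_{n\in\mathcal B}I_n$. By (3.4) and Lemma 2.2(ii), there is a constant $h_1$ such that every solution of (2.1) vanishes in every interval of length $h_1$ in $[N/2,16N]$. Let $\tilde J$ be the closed $2h_1$-neighbourhood of $J$.

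Assume in this step and the next that all cradles in $\tilde J$ have gain less than $2$. The transfer matrix of $(z,Pz')$ between any two times in $\tilde J$ is then bounded by a constant independent of $\mathcal B$. Forward in time, use the bound on the gain between the first and last intervening zeros, and Gronwall's lemma on the remaining pieces, which have bounded length. Backward in time, use the fact that this $2\times2$ matrix has determinant $1$.

Let $Z=(z_1,z_2)$ be the fundamental pair of solutions normalized at $\min\tilde J$. Its Wronskian is $1$, so $\|Z\|\asymp1$ on $\tilde J$. Its polar angle $\vartheta$ satisfies

$$\vartheta'=\frac1{P\|Z\|^2}\asymp1 .$$

The angle increases by exactly $\pi$ along a cell, and by at least $\pi$ along any interval of length $h_1$.

For $i=1,2$, take the cradle of $z_i$ between its first and last zeros in $\tilde J$. These intervals cover the $h_1$-neighbourhood of $J$. Prolong both cradles to $\tilde J$, and denote their positions, gradients and values by $(y^i,g^i,f^i)$.

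Outside $\tilde J$, continue the curves $y^i$ and $y_n$, $n\in\mathcal B$, to the whole real line with constant velocity, with $g=0$ and $f=0$. Relations (3.3) and (3.8) remain valid. We claim that

$$D^1(\tau,\sigma)+D^2(\tau,\sigma)\ge c\min\{1,|\tau-\sigma|^2\}\quad\text{if }\tau\in J\text{ or }\sigma\in J. \tag{3.9}$$

Lemma 2.1, applied to $s\mapsto\frac12s_+^2$, gives

$$D^i(\tau,\sigma)\ge\frac\lambda2\sum_j\Big(\ell_j(y^i(\tau))_+-\ell_j(y^i(\sigma))_+\Big)^2 .$$

The right side is symmetric, so we may assume $\tau\in J$. We use (3.3), where now $\theta_j\asymp1$.

If $\sigma\in\tilde J$ and $|\vartheta(\sigma)-\vartheta(\tau)|\le\pi$, then $|\sigma-\tau|\le h_1$, and

$$D^1+D^2\ge c\|Z(\tau)-Z(\sigma)\|^2\ge c|\tau-\sigma|^2 .$$

Otherwise no cell of either cradle contains both times, and $D^1+D^2\ge c\|Z(\tau)\|^2\ge c$. This proves (3.9).

*Step 4: interpolation.* In the orthogonal sum of the spaces involved, put

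$$y=\Big(\tfrac{y^1}{\sqrt2},\tfrac{y^2}{\sqrt2},(\delta y_n)_{n\in\mathcal B}\Big),\qquad g=\Big(\tfrac{g^1}{\sqrt2},\tfrac{g^2}{\sqrt2},(\delta g_n)_{n\in\mathcal B}\Big),\qquad f=\tfrac{f^1+f^2}2+\delta^2\sum_{n\in\mathcal B}f_n .$$

The cradles have stiffness $2\lambda$, so $Q^i\ge D^i/2$ by Lemma 2.1. Hence

$$Q\ge\frac14(D^1+D^2)+\delta^2\sum_{n\in\mathcal B}Q_n .$$

The intervals $I_n$ have bounded overlap. By (3.8) and (3.9), $Q\ge0$ for a constant $\delta>0$ independent of $\mathcal B$.

Lemma 2.1 gives a convex $\phi$ with $4\lambda$-Lipschitz gradient which interpolates $(y,g,f)$. In particular, $y$ solves (3.1) on $\tilde J$. Outside $\tilde J$, the curve describes two rays on which $\phi=0$ and $\nabla\phi=0$. Thus $\phi\ge0$ and (b) holds.

The initial momentum has norm $1$. The initial and final momenta are nonnegative combinations of two disjoint sets of orthonormal vectors, and the coordinates of $y$ along all these vectors are nondecreasing. This gives (a) and (c). We have obtained a relay on $\tilde J$ with gain at least $\delta^2\sum_{n\in\mathcal B}\pi_n^2$.

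*Step 5: conclusion.* Every block with $\sum_{n\in\mathcal B}\pi_n^2\ge2/\delta^2$ yields a relay on $\tilde J$ of stiffness $4\lambda$ and gain at least $2$. It is either a cradle or the relay of Step 4.

Run through the indices in increasing order. Close a block as soon as its sum reaches $2/\delta^2$, and then skip a fixed number of indices so that the intervals $\tilde J$ are disjoint. By (3.7), we obtain at least $cV(T)-C$ blocks. Lemma 3.1 joins their relays into one of stiffness $8\lambda=L/3$ and gain at least $2^{cV(T)-C}$. ∎

## 4 Convergence analysis of the trajectory of (1.2)

There are two cases.

Case 1: $\limsup_{T\to\infty}V(T)<+\infty$. Theorem 4.1 gives the fast rate and the convergence of the trajectory.

Case 2: $\limsup_{T\to\infty}V(T)=+\infty$. Theorem 4.2 gives divergent trajectories.

### 4.1 Case $\limsup V(T)<+\infty$

We first patch the decompositions in (1.4) together.

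**Lemma 4.1** *On some half-line $[t_1,+\infty)$ there are $C^1$ functions $b,\zeta$ such that*

$$\beta=b+\dot\zeta,\qquad t^2b\asymp M,\qquad \zeta^2\le Cb,\qquad \int_t^{2t}\Big(\frac{|\dot b|}b+|\zeta|\Big)\le C .$$

**Proof** For large $T=2^k$, choose $(b_k,\zeta_k)$ in (1.4) with integral at most $C$, and put $B=M(T)/T^2$. Then $\max b_k\le C\min b_k$. There are $s\in[T,2T]$ and $s'\in[4T,8T]$ at which $|\zeta_k|\le C/T$. Integrating $\beta=b_k+\dot\zeta_k$ over $[s,s']$ and using $H_1$, we get $b_k\asymp B$.

Since $\beta\ge0$, we have $\dot\zeta_k\ge-CB$. If $|\zeta_k(t)|=d$ at some $t\in[2T,7T]$, then $|\zeta_k|\ge d/2$ on an interval of length $\min\{T,cd/B\}$ on one side of $t$. Therefore $d\le C(\sqrt B+1/T)\le C\sqrt B$.

Take a smooth partition of unity $\varphi_k(t)=\varphi(2^{-k}t)$, with $\varphi\ge0$ supported in $(2,7)$. Put

$$\zeta=\sum_k\varphi_k\zeta_k,\qquad b=\beta-\dot\zeta=\sum_k\varphi_kb_k-\sum_k\dot\varphi_k\zeta_k .$$

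Locally, the last sum has the form $\dot\varphi_k(\zeta_k-\zeta_{k+1})$, so it is $O(\sqrt B/T)=o(B)$. Its derivative is $O(B/T)$, because $\dot\zeta_k-\dot\zeta_{k+1}=b_{k+1}-b_k$. All the assertions follow. ∎

**Theorem 4.1** *Assume $H_1$ and $\limsup V(T)<+\infty$. There is $\alpha_0>1$, depending only on $\beta$ and $L$, such that the following holds for all $\alpha\ge\alpha_0$, all $\Phi\in\mathcal F_L$, all $\varepsilon$ satisfying $H_2$, and all solutions of (1.2).*

- (i) *$\Phi(x(t))-\min\Phi=o(1/M(t))$ and $\|\dot x(t)\|=o(1/t)$.*
- (ii) *If $\int^{+\infty}t\beta\varepsilon\,dt<+\infty$, then $x(t)$ converges weakly to a minimizer.*
- (iii) *If $\int^{+\infty}t\beta\varepsilon\,dt=+\infty$, then $x(t)$ converges strongly to $x^*$.*

**Proof** All differential inequalities below hold for almost every large $t$. The starting time may depend on $\alpha$ and $\varepsilon$, but the constants up to (4.4) do not. With $b,\zeta$ from Lemma 4.1, put

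$$f=\Phi(x)-\min\Phi,\qquad g=\nabla\Phi(x),\qquad w=\dot x+\zeta g,\qquad W=\tfrac12\|w\|^2+bf .$$

Since $\|g\|^2\le2Lf$ and $\zeta^2\le Cb$, we have

$$W\asymp\|\dot x\|^2+bf,\qquad |\langle g,\dot x\rangle|\le CW/\sqrt b . \tag{4.1}$$

By (1.2), $\dot w=-\frac\alpha t\dot x-bg+\zeta\dot g-\beta\varepsilon x$. Therefore

$$\dot W=-\frac\alpha t\|\dot x\|^2-\frac\alpha t\zeta\langle g,\dot x\rangle-b\zeta\|g\|^2+\zeta\langle\dot g,w\rangle+\dot bf-\beta\varepsilon\langle x,w\rangle .$$

As $t\sqrt b\to+\infty$ and $\|\dot g\|\le L\|\dot x\|$, the three terms containing $\zeta$ are at most $C|\zeta|W$. Put $Y=t^2W$ and recall that $\dot M=t\beta$. Young's inequality for the last term gives

$$\dot Y\le-\alpha t\|\dot x\|^2+rY+M\varepsilon^2\dot M\|x\|^2, \tag{4.2}$$

where

$$r=C\Big(\frac1t+\frac{|\dot b|}b+|\zeta|+\frac{\dot M}M\Big),\qquad C\ge1 .$$

The integrals of $r$ over dyadic intervals are bounded.

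For $z\in\arg\min\Phi$, put $h_z=\frac12\|x-z\|^2$ and $\delta_z=\frac12(\|z\|^2-\|x_{2\varepsilon}\|^2)$. The function $\delta_z$ is nonnegative and bounded, and $\delta_{x^*}\to0$. Convexity and the inequality $f+\varepsilon\|x\|^2\ge\varepsilon\|x_{2\varepsilon}\|^2$ give

$$\langle g+\varepsilon x,x-z\rangle\ge\tfrac12f+\varepsilon(h_z-\delta_z).$$

Hence the function $U=t\langle x-z,\dot x\rangle+(\alpha-1)h_z+\frac12t\zeta f$ satisfies

$$\dot U\le t\|\dot x\|^2-\tfrac12tbf+\tfrac12\zeta\big(f+t\langle g,\dot x\rangle\big)-\varepsilon\dot M(h_z-\delta_z). \tag{4.3}$$

By (4.1), the term containing $\zeta$ is $o(1)\,rY$.

On each interval $[2^kt_1,2^{k+1}t_1)$, let $\bar r$ be the mean of $3r$. Define $\mu(t)=\exp\int_{t_1}^t(\bar r-3r)$. Then $\mu\asymp1$ and $\bar r\le C/t$, so

$$\bar r\mu Y\le C_2t\big(\|\dot x\|^2+bf\big)$$

for some constant $C_2$. Consider the energy $\mathcal E=\mu Y+2C_2U$. If $\alpha\inf\mu\ge3C_2$, then (4.2), (4.3) and $M\varepsilon\to0$ yield

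$$\dot{\mathcal E}\le-c\,rY-c\,\varepsilon\dot Mh_z+C\varepsilon\dot M\big(\delta_z+M\varepsilon\|z\|^2\big). \tag{4.4}$$

Moreover, $|t\langle x-z,\dot x\rangle|\le C\sqrt{h_zY}$ and $t\zeta f=o(1)Y$. Thus, for every sufficiently large fixed $\alpha$, we have $\mathcal E\asymp Y+h_z$ for large $t$.

Suppose that $\int^{+\infty}\varepsilon\dot M<+\infty$. By (4.4), $\mathcal E$ has a limit, $x$ is bounded, and $rY$ is integrable. By (4.2), $Y$ has a limit. This limit is zero because $r\ge1/t$, which proves (i) in this case. It follows that $h_z$ has a limit for every minimizer $z$. Every weak cluster point of $x$ is a minimizer, so Opial's lemma [15] gives (ii).

Suppose now that $\int^{+\infty}\varepsilon\dot M=+\infty$, and take $z=x^*$. Since $r\ge\dot M/M\ge\varepsilon\dot M$, inequality (4.4) gives

$$\dot{\mathcal E}\le-\varepsilon\dot M\big(c\,\mathcal E-o(1)\big).$$

Hence $\mathcal E\to0$. This proves (iii) and completes the proof of (i). ∎

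**Remark 4.1** Under $H_1$, condition (1.3) implies $t^2\beta\asymp M$ and bounds the increasing variation of $\ln\beta$ on $[T,8T]$. The choice $b=\beta$, $\zeta=0$ then shows that $V$ is bounded for large $T$. In this case the rate in (i) is that of [19], although our $\alpha_0$ is not optimized.

### 4.2 Case $\limsup V(T)=+\infty$

We first connect a relay to a trajectory which starts from rest.

**Lemma 4.2** *Let $\alpha>1$, let $\varepsilon$ vanish for large times, and let $T$ be large. Suppose that there is a relay on $I$ of stiffness $L/3$ and gain $\rho$. Then there is $\Phi\in\mathcal F_L$ on a Euclidean space, with minimum $0$ attained in the unit ball, whose trajectory with $u_0=v_0=0$ satisfies*

$$\|x(66T)\|^2\ge c\rho,\qquad M(T)\,\Phi(x(66T))\ge c\rho .$$

**Proof** Let $\psi$ solve $\ddot\psi+\frac\alpha t\dot\psi+\beta\varepsilon\psi=\beta$ with zero initial data. For large $t$,

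$$t^\alpha\dot\psi(t)=\text{const}+\int_{t_0}^ts^{\alpha-1}\,dM(s).$$

By $H_1$, $\dot\psi\asymp M/t$ and $\psi\asymp M$.

Put $d_0=N^{-2}(\psi(T/8)+3/L)$. Let $\phi_0:\mathbb R\to\mathbb R$ vanish on $[d_0,+\infty)$ and have derivative

$$\phi_0'(s)=-\min\{N^{-2},\tfrac L3(d_0-s)_+\}.$$

The trajectory $s(t)$ of (1.2) for $\phi_0$, with zero data, equals $N^{-2}\psi(t)$ up to time $T/8$. Afterwards $t^\alpha\dot s$ is nondecreasing and at most $N^{-2}t^\alpha\dot\psi$. Thus $\dot s\asymp1/T$ on $[T/8,T/4]$. The point $s_0=s(T/4)$ satisfies $d_0\le s_0\le C$, and $s\le s_0$ at earlier times. In the variable $\tau$, the momentum at $s_0$ is $m_0=Ps'\asymp1/N$.

Translate the relay so that $y(N/4)=0$. Put $d_1=m_0\langle y(65N),e^+\rangle\ge0$ and

$$\Phi(\xi)=\phi_0(\langle\xi,e^-\rangle)+m_0^2\,\phi\Big(\frac{\xi-s_0e^-}{m_0}\Big)+\frac{\kappa}{2N^2}\big(\langle\xi,e^+\rangle-d_1\big)_+^2,$$

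where $\kappa>0$ is a small constant. For large $T$, $\Phi\in\mathcal F_L$, and $\Phi(s_0e^-)=0$.

By (b) and (c), the trajectory is $s(t)e^-$ up to time $T/4$, and then $s_0e^-+m_0y(\tau)$ for $\tau\in I$. After that it moves in the direction $e^+$. Its displacement $\eta$ solves

$$(P\eta')'+\kappa N^{-2}Pa\,\eta=0,\qquad \eta(65N)=0,\qquad P\eta'(65N)=m_0\sqrt\rho .$$

By (3.2), for small $\kappa$ we have $P\eta'\ge\frac12m_0\sqrt\rho$ up to $66N$. Hence $\eta(66N)\ge c\sqrt\rho$, which gives both estimates.

Finally, replacing $\Phi$ by $R^{-2}\Phi(R\,\cdot)$ divides trajectories and minimizers by $R$. A constant $R$ puts a minimizer in the unit ball. ∎

**Theorem 4.2** *Assume $H_1$, $\limsup V(T)=+\infty$ and $\dim\mathcal H=\infty$. Let $\alpha>1$ and $u_0=v_0=0$.*

- (i) *For $\varepsilon\equiv0$, there is $\Phi\in\mathcal F_L$ such that*
$$\limsup_{t\to\infty}\|x(t)\|=+\infty,\qquad \limsup_{t\to\infty}M(t)\big(\Phi(x(t))-\min\Phi\big)=+\infty. \tag{4.5}$$
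- (ii) *There are $\varepsilon$ satisfying $H_2$, with $\int^{+\infty}t\beta\varepsilon\,dt=+\infty$, and $\Phi\in\mathcal F_L$ such that (4.5) holds.*
- (iii) *If moreover $t^2\beta(t)\asymp M(t)$ for large $t$ and $\limsup V(T)/\ln T=+\infty$, then in (i) one can also have $\limsup\Phi(x(t))=+\infty$.*

**Proof** (i): Relays of stiffness $L/3$ have unbounded gains as $T\to+\infty$. Otherwise Lemma 3.3 would give (3.4) with fixed constants for all large $T$, and Theorem 3.1 would then bound $V(T)$.

By Lemma 4.2, there are Euclidean spaces $E_k$, functions $\Phi_k$, trajectories $x_k$ and times $s_k\to+\infty$ such that

$$\|x_k(s_k)\|^2>8^k,\qquad M(s_k)\Phi_k(x_k(s_k))>8^k . \tag{4.6}$$

Embed the $E_k$ orthogonally in $\mathcal H$, with projections $\Pi_k$, and put

$$\Phi(\xi)=\sum_{k\ge1}4^{-k}\Phi_k(2^k\Pi_k\xi).$$

If $z_k$ minimizes $\Phi_k$ and $\|z_k\|\le1$, the $k$th term lies between $0$ and $\frac L2\|\Pi_k\xi-2^{-k}z_k\|^2$. Thus $\Phi$ is finite, belongs to $\mathcal F_L$, and vanishes at $\sum2^{-k}z_k$. Its trajectory satisfies $\Pi_kx=2^{-k}x_k$, so (4.6) implies (4.5).

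(ii): Given $k$ and $\eta>0$, there is a nonincreasing, compactly supported $C^1$ function $\varepsilon_k\ge0$ on $[t_0,+\infty)$ with

$$\|\varepsilon_k\|_{C^1}\le\eta,\qquad M\varepsilon_k\le2^{-k},\qquad \int\varepsilon_k\,dM\ge1 .$$

To obtain it, average $\min\{c\eta,2^{-k}/M\}\mathbf 1_{[t_0,R]}$ over $[t,t+1]$ against a smooth kernel. Then take $R$ large, using $\int^{+\infty}dM/M=+\infty$.

We choose $\varepsilon_k$ and $\Phi_k$ alternately. The function $\varepsilon_1+\dots+\varepsilon_k$ vanishes for large times, so Lemma 4.2 gives $\Phi_k$ and $s_k\ge k$ satisfying (4.6) for this regularization. By continuous dependence, (4.6) survives perturbations of the regularization of uniform size at most some $\eta_k>0$. At each stage $j$, require

$$\|\varepsilon_j\|_{C^1}\le2^{-j}\min\{1,\eta_1,\dots,\eta_{j-1}\}.$$

Then $\varepsilon=\sum\varepsilon_j$ satisfies $H_2$ and $\int^{+\infty}\varepsilon\,dM=+\infty$, and (4.6) holds for every $k$. Conclude as in (i).

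(iii): Here $a\asymp1$, so (3.4) holds. Since $M$ grows at most polynomially, $e^{cV(T)}/M(T)$ is unbounded. By Theorem 3.1 and Lemma 4.2, we can require $\Phi_k(x_k(s_k))>8^k$ in addition to (4.6). ∎

Theorems 4.1 and 4.2 together give the characterization.

**Theorem 4.3** *Let $\dim\mathcal H=\infty$, let $L>0$, and let $\beta$ satisfy $H_1$. The following assertions are equivalent, where (b)–(e) are required for all $\Phi\in\mathcal F_L$ and all initial data.*

- (a) *$\limsup_{T\to\infty}V(T)<+\infty$.*
- (b) *For some $\alpha>1$, the trajectories with $\varepsilon\equiv0$ are bounded.*
- (c) *For some $\alpha>1$, the trajectories with $\varepsilon\equiv0$ satisfy $\Phi(x(t))-\min\Phi=O(1/M(t))$.*
- (d) *For some $\alpha>1$, and every $\varepsilon$ satisfying $H_2$ with $\int^{+\infty}t\beta\varepsilon\,dt=+\infty$, the trajectories converge strongly to $x^*$.*
- (e) *The conclusions of Theorem 4.1 hold for all large $\alpha$ and every $\varepsilon$ satisfying $H_2$.*

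## 5 Examples

### 5.1 Oscillating time scalings

Let $t_0\ge1$, $p>-2$, $\kappa\ge0$, $\theta>0$, and

$$\beta(t)=t^p\big(1+\tfrac12t^{-\kappa}\sin t^\theta\big).$$

Then $M(t)\sim t^{p+2}/(p+2)$, so $H_1$ holds. We claim that

$$\limsup V(T)<+\infty\iff\theta\le\kappa\ \text{ or }\ \theta\ge p+2-\kappa . \tag{5.1}$$

If $\theta\le\kappa$, take $b=\beta$ and $\zeta=0$. If $\theta\ge p+2-\kappa$, take $b=t^p$ and $\zeta(T)=0$. Integration by parts gives $|\zeta|\le CT^{p+1-\kappa-\theta}\le C/T$.

Now let $\kappa<\theta<p+2-\kappa$. The interval $[T,8T]$ contains at least $cT^\theta$ disjoint intervals $J$ of length $l\asymp T^{1-\theta}$ on which $\dot\beta\ge cT^{p-\kappa}/l$. On each of them, take a rescaled copy $u$ of a fixed nonnegative bump. For any decomposition in (1.4), put

$$A_J=\int_J|\dot b|/b,\qquad B_J=\int_J|\zeta|.$$

Suppose that $A_J\le1$ and $B_J\le T^pl^2$. The identity $\int bu=\int\beta u+\int\zeta\dot u$ gives $b\le CT^p$ on $J$. Hence

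$$cT^{p-\kappa}\le\int\dot\beta u=\int\dot bu+\int\zeta\ddot u\le CT^pA_J+Cl^{-2}B_J .$$

In all cases, therefore, $A_J+B_J\ge cT^{-\kappa}\min\{1,T^pl^2\}$. Summing over $J$ gives

$$V(T)\ge cT^{\min\{\theta,\,p+2-\theta\}-\kappa}.$$

This proves (5.1). By Theorem 4.2(iii), throughout this band of frequencies the function values themselves can be unbounded, for every $\alpha>1$.

The same integration by parts, with $b=1$, shows that $\beta(t)=1+\sin t^2$ satisfies (a).

### 5.2 Quadratic functions

Take $\beta(t)=1+\frac12\sin t^\theta$ with $\frac32<\theta<2$. By Sect. 5.1, this scaling fails on smooth convex functions for every $\alpha>1$. Nevertheless, for $\alpha>3$ and $\varepsilon\equiv0$, it gives the rate $O(1/t^2)$ on every quadratic function in $\mathcal F_L$.

By the spectral theorem, it suffices to treat $\ddot x+\frac\alpha t\dot x+\mu\beta x=0$, uniformly for $\mu\in[0,L]$. Put

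$$Z=-\frac{t^{2-2\theta}\sin t^\theta}{2\theta^2},\qquad x=e^{-\mu Z}y,\qquad v=e^{-2\mu Z}\dot y .$$

Since $\beta=1+\ddot Z+O(t^{-\theta})$, the equation becomes

$$\dot y=(1+e_1)v,\qquad \dot v=-\frac\alpha tv-\mu(1+e_2)y,$$

where $e_1,e_2=O(t^{2-2\theta})$ are integrable. The energy

$$\mathcal E=\tfrac12\mu t^2y^2+\tfrac12(tv+2y)^2+(\alpha-3)y^2$$

satisfies $\dot{\mathcal E}\le C(|e_1|+|e_2|)\mathcal E$. Thus $\mathcal E(t)\le C\mathcal E(t_0)$, which proves the claim.

### 5.3 Pulsed time scalings

A narrow pulse of $\beta$ acts as one explicit gradient evaluation. Suppose that $H_1$ and (a) hold, and that $\beta$ vanishes on disjoint intervals $J_1,\dots,J_n\subset[T,2T]$ of total length at least $T/2$, with $T$ large. On these intervals, Lemma 4.1 gives $\dot\zeta=-b\le-cM(T)/T^2$. Hence

$$C\ge\int_T^{2T}|\zeta|\ge c\,\frac{M(T)}{T^2}\sum_j|J_j|^2\ge c\,\frac{M(T)}n .$$

A pulsed scaling which keeps all trajectories bounded therefore needs at least $cM(T)$ pulses in $[T,2T]$, wherever they are placed. Its nominal rate $1/M(T)$ is no better than $c/n$.

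## 6 Conclusion, perspective

For time scalings of polynomial growth on average, the condition $\limsup V(T)<+\infty$ decides whether any value of the damping parameter makes (1.2) converge. The same condition governs boundedness of the trajectories, the fast rate of the values, and selection of the minimum norm solution.

The following questions are not settled here.

- (i) We do not determine the smallest admissible $\alpha$ for a given $\beta$ and $L$.
- (ii) Each amplifying potential is finite dimensional, but its dimension grows with $T$. A weaker condition may suffice in a fixed dimension.
- (iii) In Theorem 4.2(ii), the regularization is constructed together with the objective. We have not proved necessity for each prescribed $\varepsilon$, nor treated regularizations which decay more slowly than $H_2$ allows.

## References

1. Alvarez, F., Attouch, H., Bolte, J., Redont, P.: A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.* **81**, 747–779 (2002)
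2. Attouch, H., Chbani, Z., Peypouquet, J., Redont, P.: Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Math. Program.* **168**, 123–175 (2018)
3. Attouch, H., Chbani, Z., Riahi, H.: Combining fast inertial dynamics for convex optimization with Tikhonov regularization. *J. Math. Anal. Appl.* **457**, 1065–1094 (2018)
4. Attouch, H., Chbani, Z., Riahi, H.: Fast proximal methods via time scaling of damped inertial dynamics. *SIAM J. Optim.* **29**, 2227–2256 (2019)
5. Attouch, H., László, S.C.: Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. arXiv:2104.11987 (2021)
6. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* **274**, 3003–3032 (2018)
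7. Borůvka, O.: *Linear Differential Transformations of the Second Order*. English Universities Press, London (1971)
8. Gelfreich, V., Turaev, D.: Unbounded energy growth in Hamiltonian systems with a slowly varying parameter. *Commun. Math. Phys.* **283**, 769–794 (2008)
9. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
10. Hartman, P.: *Ordinary Differential Equations*. Wiley, New York (1964)
11. László, S.C.: On the strong convergence of the trajectories of a Tikhonov regularized second order dynamical system with asymptotically vanishing damping. arXiv:2202.08980 (2022)
12. Littlewood, J.E.: Unbounded solutions of $\ddot y+g(y)=p(t)$. *J. London Math. Soc.* **41**, 491–496 (1966)
13. Ma, J., Chen, Y.: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418 (2026)
14. May, R.: Asymptotic for a second-order evolution equation with convex potential and vanishing damping term. *Turkish J. Math.* **41**, 681–685 (2017)
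15. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73**, 591–597 (1967)
16. Shehu, Y.: Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145 (2026)
17. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* **17**, 1–43 (2016)
18. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161**, 307–345 (2017)
19. Xu, B., Wen, B.: On the convergence of a class of inertial dynamical systems with Tikhonov regularization. *Optim. Lett.* **15**, 2025–2052 (2021)
20. Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. Preprint, arXiv:2612.10930 (2026)
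21. The sharp damping threshold for point convergence of Nesterov flow. Preprint, arXiv:2612.10225 (2026)
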